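# The limit law of the longest common subsequence for sequences of independent heavy-tailed blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two independent binary sequences whose block lengths are i.i.d., with a regularly varying tail of index $\alpha\in(1,2)$. We determine the limit law of the length $L_n$ of their longest common subsequence (LCS). Up to a slowly varying factor, $L_n-\gamma n$ has order $n^{1/\alpha}$, where $\gamma\in(2/3,1)$ is the Chvátal–Sankoff constant of the model. The limit is
$$-(3\gamma/2-1)(S+S')-\delta|S-S'|,$$
where $S,S'$ are independent $\alpha$-stable variables and $\delta\ge0$ measures a possible corner of the mean LCS curve. We do not decide whether $\delta=0$. We also find the limit for every ratio of lengths at which the LCS misses a positive fraction of both sequences. It is never Gaussian, and it is $\alpha$-stable for all but countably many of these ratios. A main step is to prove that the mean curve of this model is strictly concave on that range.

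## 1 Introduction

### 1.1 Motivation

The LCS of two strings is the longest string that can be obtained from both by deleting letters. To use its length as evidence that two strings are related, one needs its distribution for unrelated strings. We study strings that occasionally contain a very long *block*, that is, a maximal run of one symbol.

Here is how a block is aligned with an ordinary string:
$$\begin{array}{c|cccccccc}x&0&-&-&0&0&-&-&0\\\hline y&0&1&1&0&0&1&1&0\end{array}$$
A block of length $b$ needs about $2b$ letters of the other string. It thus earns $b$ matches with $3b$ letters. If an ordinary letter is worth $\gamma/2$, the block costs $(3\gamma/2-1)b$. This suggests that the LCS fluctuates like a sum over the longest blocks.

The difficulty is that two long blocks can be aligned with each other, earning $b$ matches with only $2b$ letters. One has to rule out that an optimal alignment travels a macroscopic distance to collect this gain. That is a question about the mean LCS curve, for which no formula is known.

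### 1.2 Notation and history

Let $L_{k,l}=|\mathrm{LCS}(X_1\dots X_k,Y_1\dots Y_l)|$ and $L_n=L_{n,n}$. For i.i.d. letters, Chvátal and Sankoff [6] showed that $\mathrm E[L_n]/n$ converges, and Alexander [1] bounded the rate. Steele [18] proved $\mathrm{VAR}[L_n]=O(n)$, and Waterman [19] conjectured that this order is exact. Lember and Matzinger [13] confirmed it for strongly biased letters. Houdré and Işlak [10] obtained a normal limit under a lower bound on the variance.

Matzinger and Torres [15, 16] introduced the model of independent blocks. They proved linear variance for block lengths uniform on $\{l-1,l,l+1\}$ with $l$ large; see also [14]. They measure the effect on the score of changing a block length, and so do we.

The closest work on long blocks is by Amsalu, Houdré and Matzinger [2, 3]. In [2] one long block is inserted into one of two i.i.d. strings. The cost $3\gamma/2-1$, and the choice between matching and skipping the block, are found there under a differentiability assumption on the mean curve. In our model both strings contain long blocks at all scales, and nothing is assumed about the curve.

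Non-normal limits are known for common *increasing* subsequences [5] and for alignments with few gaps [7]. Heavy tails in last passage percolation with independent weights were studied in [9]. We know of no earlier limit law for the LCS of heavy-tailed block sequences.

Strict concavity of the mean curve appears as a hypothesis in [2, 11]. For independent lattice weights there are recent results on strict convexity [17] and differentiability [12, 17], which do not cover the dependent weights of the LCS. Like [17], we use directions near the two ends of a hypothetical flat piece. Our contradiction, however, comes from a pair of long blocks.

## 2 Model and main ideas

Let $B$ be a positive integer random variable such that
$$\mathrm P(B>x)\text{ is regularly varying with index }-\alpha,\qquad 1<\alpha<2.$$
**This assumption is in force throughout.** Put $\mu=\mathrm E[B]$ and choose $b_n$ with $n\mathrm P(B>b_n)\to\mu$.

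The binary sequences $X$ and $Y$ are independent. Each starts with a fair bit, and its successive block lengths are independent copies of $B$. Define
$$g(s,t)=\lim_{n\to\infty}\frac{\mathrm E[L_{\lfloor sn\rfloor,\lfloor tn\rfloor}]}{n},\qquad\gamma=g(1,1).$$
Let $S,S'$ be independent mean-zero $\alpha$-stable Lévy processes with Lévy measure $\alpha x^{-1-\alpha}dx$ on $(0,\infty)$.

**Theorem 2.1.** *We have $2/3<\gamma<1$. Let $2\delta$ be the left derivative minus the right derivative of $t\mapsto g(1,t)$ at $t=1$. Then*
$$\frac{L_n-\gamma n}{b_n}\ \Longrightarrow\ -\Big(\frac{3\gamma}2-1\Big)(S_1+S_1')-\delta\,|S_1-S'_1|.$$
*Moreover, $\mathrm{VAR}[L_n]=\Theta(n^3\,\mathrm P(B>n))$.*

For unequal lengths, put $h(p)=\max(1-2p,0)$ and
$$\partial g(v)=\{\lambda\in\mathbb R^2:\ \lambda\cdot v=g(v),\ \ \lambda\cdot w\ge g(w)\text{ for all }w\in\mathbb R_+^2\}.$$
For $v$ in the open quadrant, this set is a point or a segment in $[0,1]^2$. In the second case we call $v$ a *corner*.

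**Theorem 2.2.** *Suppose $g(s,t)<\min(s,t)$. Then*
$$\frac{L_{\lfloor sn\rfloor,\lfloor tn\rfloor}-ng(s,t)}{b_n}\ \Longrightarrow\ Z=\min_{\lambda\in\partial g(s,t)}\Big[(h(\lambda_2)-\lambda_1)S_s+(h(\lambda_1)-\lambda_2)S'_t\Big],$$
*and the means converge. The variable $Z$ has infinite variance. It is $\alpha$-stable for all but countably many of these ratios $t/s$.*

**Theorem 2.3.** *Suppose $g(s,t)<\min(s,t)$ and $\lambda\in\partial g(s,t)$. Then $g(w)<\lambda\cdot w$ unless $w$ is a multiple of $(s,t)$. Thus $t\mapsto g(1,t)$ is strictly concave where $g(1,t)<\min(1,t)$.*

### 2.1 Cells and the effect of the long blocks

Removing the first block of a sequence changes $L_{k,l}$ by at most the length of that block. We therefore let both sequences start with $0$.

A *cell* is a block of zeros together with the following block of ones. Give each letter mass $1/(2\mu)$. The masses $\xi_i$ and $\xi_j'$ of the cells of $X$ and $Y$ are i.i.d. with mean $1$. Extend both sequences of cells to all of $\mathbb Z$, and place the letters of cell $i$ at equally spaced points of $(i-1,i)$.

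For $u\le u'$ in $\mathbb R^2$, the *score* $L(u,u')$ is the mass of an LCS of the letters of $X$ in $(u_1,u_1']$ and those of $Y$ in $(u_2,u'_2]$.

Translating the two sequences by independent uniform variables on $[0,1]$ gives the *stationary version* of the model. This changes the mean score of a fixed rectangle by $O(1)$. In the stationary version, $f(w)=\mathrm E[L(0,w)]$ is superadditive, symmetric, nondecreasing and $1$-Lipschitz in each coordinate. So $f(nw)/n$ has a concave, homogeneous limit which dominates $f$. By the law of large numbers this limit is $g$. Kingman's theorem in rational directions and the Lipschitz property give
$$L_{k,l}=g(k,l)+o(k+l)\quad\text{a.s.}\tag{2.1}$$

From now on $n$ may be real. Choose $a_n$ with $n\mathrm P(\xi_1>a_n)\to1$, such that $a_n$ increases and $a_n/n$ decreases. It is regularly varying with index $1/\alpha$, and $2\mu a_{n/(2\mu)}\sim b_n$. Given $v=(1,\tau)$, put
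$$\Sigma_n=\sum_{1\le i\le n}(\xi_i-1),\qquad\Sigma_n'=\sum_{1\le j\le\tau n}(\xi'_j-1).$$
The next theorem says that these two sums determine the score up to $o_P(a_n)$.

**Theorem 2.4.** *Let $v=(1,\tau)$ with $g(v)<\min(1,\tau)$. The functions $h(\lambda_1)$ and $h(\lambda_2)$ are affine on $\partial g(v)$. For any random vectors $z=O_P(a_n)$,*
$$L(0,nv+z)=ng(v)+\min_{\lambda\in\partial g(v)}\big[h(\lambda_2)\Sigma_n+h(\lambda_1)\Sigma'_n+\lambda\cdot z\big]+o_P(a_n).$$

We first deduce the limit laws, using Lemmas 3.2, 3.3 and 4.1 below.

**Proof of Theorems 2.1 and 2.2.** Put $\tau=t/s$ and $N=sn/(2\mu)$. By the usual inversion of a renewal process, the two prefixes end at the point
$$Nv-(\Sigma_N,\Sigma_N')+o_P(a_N).$$
Also $2\mu(\Sigma_N,\Sigma'_N)/b_n\Rightarrow(S_s,S'_t)$. Theorem 2.4 gives the convergence in law.

The score of the prefixes differs from $L(0,Nv)$ by at most the mass of the letters added or removed. This has $L^q$ norm $O(a_N)$ for $1<q<\alpha$. With Lemma 4.1(a) we get uniform integrability, so the means converge.

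By Lemma 3.2, every $\lambda\in\partial g(s,t)$ has positive coordinates and satisfies $\lambda_1+\lambda_2\ge\gamma>2/3$. If both coefficients in the definition of $Z$ were nonnegative, we would have $\lambda_1+2\lambda_2\le1$ and $2\lambda_1+\lambda_2\le1$, which is impossible. So one coefficient is negative, and $\mathrm P(Z<-x)\ge cx^{-\alpha}$ for large $x$. A concave function of one variable has at most countably many corners. Away from them, $Z$ is a linear combination of $S_s$ and $S_t'$.

At $(1,1)$, symmetry gives $\lambda=(\gamma/2-p,\gamma/2+p)$ with $|p|\le\delta$. Since $\gamma/2<1/2$ and $h$ is affine on this range, $h(\lambda_i)=1-2\lambda_i$. The two coefficients are then $1-3\gamma/2\mp p$, and minimizing over $p$ gives the limit in Theorem 2.1. The variance is Lemma 3.3. ∎

Section 3 contains the combinatorial facts and Section 4 the probability estimates. Theorem 2.3 is proved in Section 5 and Theorem 2.4 in Section 6.

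## 3 Combinatorics of the long blocks

We use three standard properties of the score.

- **Splitting.** $L(u,u')$ is the maximum of $L(u,A)+L(A,u')$ over the points $A$ of any vertical or horizontal segment that crosses the rectangle.
- **Deletion.** Deleting letters of total mass $b$ lowers a score by at most $b$.
- **Crossing.** If $K(y,y')=L((x,y),(x',y'))$ and $y_1\le y_2\le y_3\le y_4$, then
$$K(y_1,y_4)+K(y_2,y_3)\le K(y_1,y_3)+K(y_2,y_4).\tag{3.1}$$
Indeed, the two alignment paths on the left meet, and their tails can be exchanged.

The *discrepancy* of a sequence on an interval is the largest deviation of the mass of either symbol in a subinterval from half the length of that subinterval. The *error* $\mathcal E(Q)$ of a box $Q=I\times J$ is the maximum of the discrepancy of $X$ on $I$, that of $Y$ on $J$, and
$$\sup_{u\le u'\text{ in }Q}|L(u,u')-g(u'-u)|.$$

**Lemma 3.1.** *Insert a cell of mass $b$ anywhere in the $X$-string of a rectangle $[u,u']\subset Q$. The new score is within $4\mathcal E(Q)$ of $g_b(u'-u)$, where*
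$$g_b(w)=\max_{0\le d\le w_2}\big[g(w_1,w_2-d)+\min(b,d/2)\big].$$
*The same holds for $Y$, with the coordinates exchanged.*

**Proof.** Let the blocks of the cell have masses $b_0,b_1$. Against an interval of $Y$ of length $d$ and discrepancy $e$, the cell scores within $2e$ of
$$\max_{0\le x\le d}\big[\min(b_0,x/2)+\min(b_1,(d-x)/2)\big]=\min(b,d/2).\tag{3.2}$$
Split the rectangle on both sides of the cell, and replace the two outer scores by values of $g$. By concavity and homogeneity, the best way to share the height $w_2-d$ between them gives $g(w_1,w_2-d)$. ∎

The approximation does not depend on where the cell is inserted. The function $h$ enters through the identity
$$\max_{d\ge0}\,[\min(b,d/2)-pd]=b\,h(p),\qquad p\ge0.\tag{3.3}$$

### 3.1 Bounds on $\gamma$ and on the variance

**Lemma 3.2.** *We have $2/3<\gamma<1$. If $g(s,t)<\min(s,t)$, every $\lambda\in\partial g(s,t)$ has positive coordinates.*

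**Proof.** For the lower bound we align greedily. Before each step, one sequence has $R\ge0$ letters left in its current block, and the other is at the start of an unread block of the opposite symbol. Initially $R=0$.

Read that block, of length $B'$, and discard the shorter of the two runs. In the sequence where we discarded, read the next block, of length $B''$, and match it with the surviving run. The step discards $\min(R,B')$ letters and makes $\min(\max(R,B'),B'')$ matches. It ends in a state of the same kind.

Let $\varphi(x)=\mathrm E[\min(x,B)]$. Given the past, the mean of matches minus discarded letters is
$$\psi(R)=\mathrm E[\varphi(\max(R,B'))\mid R]-\varphi(R).$$
This is strictly positive, because $B$ is unbounded.

A block of length $b$ supplies the remainder at no more than $b$ steps. So the asymptotic proportion of steps with $R>R_0$ is at most $2\mathrm E[B;B>R_0]$, which is less than $1/2$ for large $R_0$. Let $M_k$ and $D_k$ count the matches and discarded letters in $k$ steps. The martingale law of large numbers gives $M_k-D_k\ge ck$ eventually, with $c>0$. Also $2M_k+D_k\sim2\mu k$. By (2.1) and $g(s,t)\le\gamma(s+t)/2$, we obtain $3\gamma\mu\ge2\mu+c$.

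For the upper bound, fix $X$. At most $\binom n{\lfloor\epsilon n\rfloor}^22^{\epsilon n}$ strings $Y_1\dots Y_n$ give $L_n\ge(1-\epsilon)n$. With probability tending to one, $Y_1\dots Y_n$ has at least $n/(2\mu)$ complete blocks. Each such string has probability at most $(\max_k\mathrm P(B=k))^{n/(2\mu)}$. Taking $\epsilon$ small shows $\gamma<1$.

Finally, any $k$ letters embed in any $k$ cells, so $g(2\mu,1)=1$. If $\lambda_1=0$, this forces $\lambda_2\ge1$ and hence $g(s,t)\ge t$. The case $\lambda_2=0$ is symmetric. ∎

**Lemma 3.3.** $\mathrm{VAR}[L_n]=\Theta(n^3\mathrm P(B>n))$.

**Proof.** The conditional means given the first letters differ by at most $2\mu$, so we may fix these letters. Then $L_n$ depends on $2n$ block lengths. Changing one from $b$ to $b'$ changes $L_n$ by at most $|b\wedge n-b'\wedge n|$. The Efron–Stein inequality gives the upper bound $Cn\mathrm E[(B\wedge n)^2]\le Cn^3\mathrm P(B>n)$.

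With probability at least $cn\mathrm P(B>n)$, a block longer than $n$ starts among the first $n/20$ letters of $X$. Independently, with probability tending to one, neither symbol occurs more than $0.55n$ times in $Y_1\dots Y_n$. On both events $L_n\le0.6n$. Since $\gamma>2/3$, the lower bound follows. ∎

## 4 High probability events

Fix $q\in(1,\alpha)$. We use Karamata's theorem and Potter's bounds [4] freely. In particular, $a_{2^jn}\le C2^{(1-c)j}a_n$. Maxima over real parameters mean suprema. When one is not attained, we take a near maximizer.

### 4.1 Concentration

To *empty* a cell is to erase its letters, leaving all other letters in place. A function of at most $Cn$ cells is *regular of size $n$* if emptying a cell always changes it by at most $C$ times the mass of that cell. Examples are the error of a box of side $Cn$, and maxima of scores plus constants over deterministic families of rectangles in such a box.

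**Lemma 4.1.** *Let $F,F_1,F_2,\dots$ be regular of size $n$, with the same cells and the same constant.*

*(a) $\|F-\mathrm EF\|_q\le Ca_n$.*

*(b) $\mathrm E\max_kF_k\le\max_k\,(\mathrm EF_k+Ca_n\log 2k)$.*

**Proof.** Let $F^m$ be the value of $F$ after emptying all cells heavier than $m$, and let $\Lambda_m$ be their total mass. Then $|F-F^m|\le C\Lambda_m$.

For $m\ge a_n$, the martingale differences of $F^m$ are bounded by $Cm$. Their conditional variances add up to at most $Cn\mathrm E[\xi_1^2;\xi_1\le m]\le Cm^2$. Freedman's inequality [8] gives
$$\mathrm P(|F^m-\mathrm EF^m|>xm)\le2e^{-cx},\qquad x\ge1.\tag{4.1}$$
The von Bahr–Esseen inequality gives $\|\Lambda_{a_n}\|_q\le Ca_n$. Taking $m=a_n$ proves (a). For (b), sum (4.1) over $k$ with $x+C\log2k$ in place of $x$. ∎

Passing to the stationary version changes all scores in a box by at most a constant times the mass of the heaviest nearby cell. So the lemma also holds there for maxima of scores.

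**Lemma 4.2.** *Let $F_n$ be regular of size $n$, and exclude $o(n)$ cell positions. Suppose that, along any sequence of remaining positions, filling the emptied position with any deterministic cell of mass $O(a_n)$ changes $F_n$ by $o_P(a_n)$. Then $\mathrm E|F_n-\mathrm EF_n|=o(a_n)$.*

**Proof.** List the cells of both sequences together. Let $\Delta_i$ be $F_n$ minus its value with cell $i$ emptied, and let $\mathrm E_i$ denote conditioning on the first $i$ cells. Then
$$F_n-\mathrm EF_n=\sum_i(\mathrm E_i-\mathrm E_{i-1})\Delta_i.$$
Split $\Delta_i$ according to whether the mass of cell $i$ is at most $\epsilon a_n$, exceeds $Ka_n$, or lies between.

For large $n$, the first parts form a martingale of variance at most $C\epsilon^{2-\alpha}a_n^2$. The second parts have total $L^1$ norm at most $CK^{1-\alpha}a_n$. The third case has probability $O(1/n)$ for each $i$. By independence, the hypothesis and bounded convergence, these parts have total $L^1$ norm $o(a_n)$. Let $\epsilon\to0$ and $K\to\infty$. ∎

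### 4.2 Distance between the score and $g$

Given $\lambda\in[0,1]^2$ and $\tau\ge0$, write
$$T(u,u')=L(u,u')-\lambda\cdot(u'-u),\qquad G(w)=\lambda\cdot w-g(w),\qquad\langle x,y\rangle=(x,\tau x+y).$$
In the stationary version, $\mathrm ET(u,u')\le-G(u'-u)$.

We use a doubling argument in the spirit of Alexander [1]. Work in the stationary version and fix a window height $H\ge0$. For $y\ge-\tau N$, let
$$M(N,y)=\max_{s,s'\in[0,H]}T(\langle0,s\rangle,\langle N,y+s'\rangle),\qquad\overline M=\mathrm EM,$$
where only ordered pairs of points are allowed. Apply (3.1) to two starting windows at distance $x$ and two final windows at distance $x$. Stationarity gives
$$\overline M(N,y+x)+\overline M(N,y-x)\le2\overline M(N,y).\tag{4.2}$$

For $H>0$, splitting at abscissa $N$ gives
$$M(2N,2y)\le\max_x\Phi_x.\tag{4.3}$$
Here $x$ runs over a grid of mesh $H$ in $|x|\le\tau N+y$, with both ends included. The variable $\Phi_x$ is the sum of $M(N,y+x)$ and the translate of $M(N,y-x)$ by $\langle N,y+x\rangle$. By (4.2), $\mathrm E\Phi_x\le2\overline M(N,y)$.

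**Lemma 4.3.** *If the sides of $Q$ are at most $Cn$, then $\|\mathcal E(Q)\|_q\le C'a_n\log n$.*

**Proof.** Take $\lambda=0$, $\tau=0$ and $H=1$. For $0\le y\le N$, (4.3) and Lemma 4.1(b) give
$$\overline M(2N,2y)\le2\overline M(N,y)+Ca_N\log N.$$
Iterating yields $g(N,y)\le f(N,y+1)+Ca_N\log N$. By symmetry, $0\le g-f\le Ca_n\log n$ on $[0,Cn]^2$.

Now apply Lemma 4.1(b), with both signs, to the scores and symbol counts with integer endpoints. There are polynomially many. Rounding endpoints costs at most a constant times one plus the heaviest mass. This bounds $\mathrm E\mathcal E(Q)$, and Lemma 4.1(a) finishes the proof. ∎

We call the error of a box $[-Cn,Cn]^2$ the *global error* and denote it by $\mathcal E$. We also fix the intermediate scale
$$r=n^{(1+1/\alpha)/2}.$$
Both $r/a_n$ and $n/r$ grow like positive powers of $n$.

**Lemma 4.4.** *Let $Q_n$ be deterministic boxes with sides $o(n)$. The maximum of $\mathcal E(Q)$ over the boxes $Q\subset Q_n$ with sides at most $Cr$ is $o_P(a_n)$.*

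**Proof.** It suffices to consider boxes with integer corners. Take $m=\sqrt{a_ra_n}$. By (4.1), Lemma 4.3 and a union bound, with probability tending to one they all satisfy
$$\mathcal E(Q)\le C\Lambda_m(Q)+Cm\log^2n.$$
We have $r\mathrm P(\xi_1>m)\le n^{-c}$. So for a large fixed $k$, with probability tending to one, none of these boxes meets more than $k$ cells heavier than $m$. The heaviest cell meeting $Q_n$ has mass $o_P(a_n)$. ∎

### 4.3 The cost of fixing the endpoints

The logarithm in Lemma 4.3 would hide the effect of the longest blocks. We now remove it near a given direction.

Stay in the stationary version, and let $\lambda\in\partial g(1,\tau)$ have positive coordinates. The function
$$\Gamma(\theta)=G(1,\tau+\theta)+G(1,\tau-\theta),\qquad0\le\theta\le\tau,$$
is convex and nonnegative, with $\Gamma(0)=0$ and $\Gamma(\tau)\ge\lambda_1>0$. For large $n$, define $\theta_n$ by $\Gamma(\theta_n)=a_n/n$. It decreases with $n$. Put
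$$W_\tau(n)=\mathrm E\max\big\{-T(\langle0,y\rangle,\langle n,y'\rangle):\ |y|,|y'|\le\theta_nn/4\big\}\ \ge0.$$

**Lemma 4.5.** *We have $\limsup_nW_\tau(n)/a_n\le C$, with the same $C$ for all $\tau$ in a bounded set.*

**Proof.** Fix $\epsilon\in(0,1/16]$. Only $\epsilon=1/16$ is needed here, but smaller values are used in Section 6. Take $H=\epsilon\theta_nn/4$ and $|y|\le\theta_nn/2$, and put
$$N_j=2^j(1-2\epsilon)n,\qquad e_j=\frac{\overline M(N_j,2^jy)}{2^ja_n},\qquad\rho=\frac{W_\tau(\epsilon n)}{a_n}.$$
By the definition of $g$,
$$\liminf_{j\to\infty}e_j\ge-G(\langle N_0,y\rangle)/a_n\ge-1.\tag{4.4}$$

*Few windows matter.* Join a best pair of points in two windows to fixed points, at horizontal distance $\epsilon n$ on either side. Since $\theta_{\epsilon n}\ge\theta_n$, this gives
$$\overline M(N,y')\le2\rho a_n-G(\langle N+2\epsilon n,y'\rangle).\tag{4.5}$$
Consider the variables $\Phi_x$ for $(N_j,2^jy)$. If $|x|\ge3\theta_nN_j$, then
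$$|x|-2^j|y|\ge2|x|/3\ge\theta_n(N_j+2\epsilon n).$$
So (4.5) and the convexity of $G$ and $\Gamma$ give
$$\mathrm E\Phi_x\le4\rho a_n-\frac{2|x|}{3\theta_nn}\,a_n.$$
Consequently, for every $k\ge1+\rho$,
$$\mathrm E\Phi_x\ge-k2^ja_n\quad\text{implies}\quad|x|\le8k2^j\theta_nn.\tag{4.6}$$
At most $C_\epsilon k2^j$ grid points satisfy this.

*Doubling.* Let $K\ge C'_\epsilon(1+\rho)$, with $C'_\epsilon$ large. Call $x$ *near* if $\mathrm E\Phi_x\ge-K2^ja_n$, and *far* otherwise. Order the grid by decreasing mean. Lemma 4.1(b) and (4.6) give
$$\mathrm E\max_{\rm far}\Phi_x\le-K2^{j-1}a_n,\qquad \mathrm E\max_{\rm near}\Phi_x\le2^{j+1}e_ja_n+Ca_{N_j}\log(C_\epsilon K2^j).\tag{4.7}$$
Apply Lemma 4.1(b) once more, to these two maxima. By (4.3),
$$e_{j+1}\le\max(e_j,-K/4)+C_\epsilon2^{-cj}\log K.$$
Summing and using (4.4) gives $\max(e_j,-K/4)\ge-C_\epsilon\log K$. For $C'_\epsilon$ large, the right side exceeds $-K/4$. Hence for all $j$,
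$$e_j\ge-C_\epsilon\log K,\qquad e_{j+1}-e_j\le C_\epsilon2^{-cj}\log K.\tag{4.8}$$

*Recursion.* Take $\epsilon=1/16$ and cover $[-\theta_nn/4,\theta_nn/4]$ by $32$ windows. Given endpoints as in the definition of $W_\tau(n)$, take the best alignment between their two windows from abscissa $n/16$ to $15n/16$. Join it to the endpoints. By (4.8) with $j=0$ and Lemma 4.1(b),
$$W_\tau(n)\le2W_\tau(n/16)+Ca_n\log(2+\rho).$$
Since $\alpha<2$, we have $a_{n/16}\le a_n/4$ for large $n$. Thus $\omega(n)=W_\tau(n)/a_n$ satisfies $\omega(n)\le\frac34\omega(n/16)+C$ for large $n$. It is locally bounded, and the lemma follows. ∎

## 5 The mean curve has no flat piece

We prove Theorem 2.3. Suppose that $\{t:G(1,t)=0\}=[t_-,t_+]$ with $t_-<t_+$. Since $\lambda$ has positive coordinates, $0<t_-<t_+<\infty$. Let $\tau_0$ be the midpoint of this interval and $\theta_0$ half its length.

We first show that forcing an alignment through a point inside the flat cone costs only $o(a_n)$. We then show that a pair of long blocks makes it cost more.

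### 5.1 The mean score inside a flat piece

In the stationary version, define for $t_-<\tau<t_+$
$$A(\tau)=\limsup_{n\to\infty}\frac{-\mathrm ET(0,(n,\tau n))}{a_n}.$$

**Lemma 5.1.** *$A$ vanishes on $(t_-,t_+)$.*

**Proof.** The function $A$ is nonnegative. It is convex by (4.2) with $H=0$, and bounded by Lemma 4.5. It therefore has limits at both ends, and it suffices to show that they are zero.

Let $\tau$ be at a small distance $\theta$ from one end. Then $\Gamma(2\theta)>0$. Split the rectangle from $0$ to $(2n,2\tau n)$ at a point $(n,\tau n+y)$. If $|y|>2\theta n$, the two values of $T$ add up to at most $2\mathcal E-n\Gamma(2\theta)$. For $y=0$ they add up to at least $-2\mathcal E$. By Lemma 4.3, $\mathrm E(4\mathcal E-n\Gamma(2\theta))^+=o(a_n)$. Hence
$$\mathrm ET(0,(2n,2\tau n))\le2\mathrm EM^*+o(a_n),$$
where $M^*$ is the maximum of $T((0,y),(n,\tau n+y'))$ over $|y|,|y'|\le2\theta n$.

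Extend the best of these alignments at both ends, in direction $\tau_0$, by a horizontal distance $\epsilon n$ with $\epsilon=8\theta/\theta_0$. In direction $\tau_0$ we have $\theta_N\ge\theta_0$ for all large $N$, so each extension costs at most $W_{\tau_0}(\epsilon n)$ on average. With $\tau'=(\tau+2\epsilon\tau_0)/(1+2\epsilon)$, we get
$$\mathrm ET\big(0,(1+2\epsilon)n(1,\tau')\big)\ge\mathrm EM^*-2W_{\tau_0}(\epsilon n).$$
The two displays and Lemma 4.5 give
$$2^{1/\alpha}A(\tau)\ge2(1+2\epsilon)^{1/\alpha}A(\tau')-C\epsilon^{1/\alpha}.$$
As $\theta\to0$, both $\tau$ and $\tau'$ tend to the same end. Since $2^{1/\alpha}<2$, the limit of $A$ there is zero. ∎

### 5.2 Aligning two long blocks

We need one more bound. Uniformly for $0\le x\le Cn$,
$$\mathrm E\max_{0\le y\le y'\le Cn}T((0,y),(x,y'))\le C'a_n.\tag{5.1}$$
To see this, join the best pair to $-Rn(1,\tau_0)$ and $(x,0)+Rn(1,\tau_0)$, where $R\theta_0/4\ge C$. The total has nonpositive mean, and each added piece costs at most $W_{\tau_0}(Rn)$. By symmetry, (5.1) also holds with the coordinates exchanged.

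Return to the original version, to which these bounds carry over. Let
$$P=(n,(\tau_0-\theta_0/2)n),\qquad P'=(2n,2\tau_0n),$$
$$\Delta=T(0,P')-T(0,P)-T(P,P')\ge0.$$
Lemma 5.1 gives $\mathrm E\Delta=o(a_n)$.

Fix a small $\epsilon>0$, and consider integers $i\in[(1-\epsilon)n,n]$ and $j\in[\tau_0n,(\tau_0+\epsilon)n]$. Of the two rectangles $[0,P]$ and $[P,P']$, cell $i$ of $X$ belongs only to the first, and cell $j$ of $Y$ only to the second. Let $H_{ij}$ be the event that, with these two cells emptied, all the following quantities are at most $Ka_n$:

- the masses of the cells meeting $[0,P']$, and the two discrepancies there;
- $-T(0,(i-1,j-1))$ and $-T((i,j),P')$;
- $T(0,(i-1,y))$ and $T((i,y),P)$, for all $0\le y\le P_2$;
- $T(P,(x,j-1))$ and $T((x,j),P')$, for all $n\le x\le2n$.

For $K$ large, $\mathrm P(H_{ij})\ge1/2$ uniformly. The first item follows from Doob's inequality. The others follow from Lemma 4.5, (5.1) and Lemma 4.1(a).

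Since $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2>1/2$, we have $h(\lambda_1)+h(\lambda_2)<1$. Choose $\kappa>1$ with
$$\eta=1-\kappa(h(\lambda_1)+h(\lambda_2))>0,$$
and put $b=(10K+2)a_n/\eta$. Let $E_{ij}$ be the event that each of the two cells has a block of zeros of mass at least $b$, and total mass at most $\kappa b$. It is independent of $H_{ij}$, and regular variation gives $\mathrm P(E_{ij})\ge c/n^2$.

On $E_{ij}\cap H_{ij}$, aligning the two blocks of zeros gives
$$T(0,P')\ge b-2Ka_n-2.$$
Splitting on both sides of each cell and using (3.2) and (3.3) gives
$$T(0,P)\le\kappa b\,h(\lambda_2)+4Ka_n,\qquad T(P,P')\le\kappa b\,h(\lambda_1)+4Ka_n.$$
So $\Delta\ge a_n$ on this event, for large $n$.

The events $E_{ij}\cap H_{ij}$ are disjoint, because on each of them $i$ and $j$ are the only cells heavier than $Ka_n$. There are at least $cn^2$ of them. Hence $\mathrm E\Delta\ge ca_n$. This contradiction proves Theorem 2.3. ∎

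## 6 Change in the score caused by one long block

Let $v=(1,\tau)$ be as in Theorem 2.4, let $\lambda\in\partial g(v)$, and put $D=a_n\log^2n$. We record three facts about $g$.

First, Theorem 2.3, homogeneity and compactness give, for any scale $R$,
$$w_1=O(R),\quad G(w)=o(R)\qquad\Longrightarrow\qquad w=w_1v+o(R).\tag{6.1}$$

Second, if $w=Rv+o(R)$ and $z=o(R)$, then
$$g(w+z)-g(w)\ge\min_{\lambda\in\partial g(v)}\lambda\cdot z-o(|z|).\tag{6.2}$$
Indeed, the left side is at least $\lambda'\cdot z$ for $\lambda'\in\partial g(w+z)$, and all limit points of $\lambda'$ lie in $\partial g(v)$. If $v$ is not a corner, applying this in both directions gives $g(w+z)-g(w)=\lambda\cdot z+o(|z|)$.

Third, at a corner, $\partial g(v)$ consists of the vectors $\lambda^p=(g(v)-p\tau,\,p)$ with $p_-\le p\le p_+$. For $\lambda=\lambda^p$ with $p_-<p<p_+$, comparison with $\lambda^{p_\pm}$ gives
$$G(w)\ge c_p|w_2-\tau w_1|.\tag{6.3}$$

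### 6.1 Moving the endpoint

**Lemma 6.1.** *Let $z,z'$ be random vectors of size $O_P(D)$, and put $\Delta=L(0,nv+z')-L(0,nv+z)$.*

*(a) If $z'-z=O_P(a_n)$, then $\Delta\ge\min_{\lambda\in\partial g(v)}\lambda\cdot(z'-z)-o_P(a_n)$.*

*(b) If $v$ is a corner and $z'-z=dv$, then $\Delta=d\,g(v)+o_P(a_n)$.*

**Proof.** Split the rectangle from $0$ to $nv+z$ optimally, at a point $A$ of abscissa $n-r$. Put $w=nv+z-A$. The bound on the global error gives $G(A)+G(w)=O_P(D)$. So $w=rv+o_P(r)$ by (6.1). A box of side $Cr$ around $nv$ has error $o_P(a_n)$. Therefore
$$\Delta\ge g(w+z'-z)-g(w)-o_P(a_n),$$
and (6.2) proves (a).

At a corner, (6.3) gives $w=rv+O_P(D)$. Then $w+dv=(1+d/r)w+O_P(D^2/r)$, so
$$g(w+dv)-g(w)=d\,g(v)+o_P(a_n).$$
This is one inequality in (b). Exchanging $z$ and $z'$ gives the other. ∎

The proof uses only the global error and the error of one box. So the lemma remains valid if a given cell outside that box is emptied, or replaced by a cell of mass $O(a_n)$.

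### 6.2 Directions without a corner

Suppose $\partial g(v)=\{\lambda\}$.

**Lemma 6.2.** *Let $M_n$ be the maximum of $T(u,u')$ over a deterministic family of rectangles with $u=o(n)$ and $u'=nv+o(n)$, uniformly. If $\mathrm EM_n\ge-Ca_n\log n$, then*
$$\mathrm E\big|M_n-\mathrm EM_n-h(\lambda_2)\Sigma_n-h(\lambda_1)\Sigma'_n\big|=o(a_n).$$

**Proof.** We check the hypothesis of Lemma 4.2 for the cells of $X$. Those of $Y$ are symmetric. After excluding $o(n)$ positions $i$, every rectangle of the family spans $[i-r,i+r]$. Use superscripts $0$ and $b$ for the configurations in which cell $i$ is empty, or is a given cell of mass $b=O(a_n)$.

In either configuration, take an optimal rectangle $[u,u']$ and optimal splitting points $A,A'$ at abscissas $i-r$ and $i+r$. Lemmas 4.1(a) and 4.3 give
$$G(A-u)+G(A'-A)+G(u'-A')\le3\mathcal E-M_n\le O_P(a_n\log n).$$
By (6.1), $A=iv+o_P(n)$ and $w=A'-A=2rv+o_P(r)$. Lemma 4.4 then shows that the error of $[A,A']$, with cell $i$ emptied, is $o_P(a_n)$.

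The maximum defining $g_b$ is attained at some $d\le2b$. So Lemma 3.1, (6.2) and (3.3) give
$$L^b(A,A')-L^0(A,A')=g_b(w)-g(w)+o_P(a_n)=b\,h(\lambda_2)+o_P(a_n).$$
The optimal points for configuration $0$ bound $M_n^b-M_n^0$ from below. Those for configuration $b$ bound it from above. Hence $M_n^b-M_n^0=b\,h(\lambda_2)+o_P(a_n)$, and the main term cancels the change in $h(\lambda_2)\Sigma_n$. ∎

The lemma also holds in the stationary version. The translation changes $M_n$ only through the $o(n)$ cells near the endpoints, and the heaviest of them has mean mass $o(a_n)$.

**Lemma 6.3.** $\mathrm EL(0,nv)=ng(v)+o(a_n)$.

**Proof.** Use the notation of the proof of Lemma 4.5, with $y=0$ and any fixed $\epsilon$. We now know that $\rho$ is bounded. Theorem 2.3 gives $\theta_n\to0$.

Fix $j$ and a large $K$, and let $n\to\infty$. By (4.6), there are boundedly many near points $x$, and all are $o(n)$. By (4.5), both summands of each near $\Phi_x$ have mean $O(a_n)$. So by Lemma 6.2, the variables $\Phi_x-\mathrm E\Phi_x$ agree with each other up to $o(a_n)$ in $L^1$. Therefore
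$$\mathrm E\max_{\rm near}\Phi_x\le2^{j+1}e_ja_n+o(a_n).$$

By (4.8), applied with the smallest admissible $K$, we have $e_{j+1}\ge-C_\epsilon$. Together with (4.7) and Lemma 4.1(b), this shows that the near maximum has mean at least $-C_\epsilon2^ja_n$. The far maximum has mean at most $-K2^{j-1}a_n$. Lemma 4.1(a) now gives
$$\mathrm E\big(\max_{\rm far}\Phi_x-\max_{\rm near}\Phi_x\big)^+\le C_{\epsilon,j}K^{1-q}a_n.$$
Letting $K\to\infty$, we obtain $\limsup_n(e_{j+1}-e_j)\le0$ for each $j$.

By (4.8) these differences have a summable upper bound, and by (4.4) $\liminf_je_j\ge0$. Hence $\liminf_ne_0\ge0$. Joining the two windows to the endpoints gives
$$0\ge\mathrm ET(0,nv)\ge e_0a_n-2W_\tau(\epsilon n)\ge-(C\epsilon^{1/\alpha}+o(1))a_n.$$
Let $\epsilon\to0$. ∎

Lemmas 6.2 and 6.3 give Theorem 2.4 for $z=0$. Lemma 6.1(a), applied in both directions, gives it for all $z=O_P(a_n)$.

### 6.3 Corners

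At a corner, the price of the letters used by a long block is not determined locally. We therefore fix the price and let the endpoint move. For $p_-<p<p_+$ take $\lambda=\lambda^p$, and define
$$V(u;n)=\max\{T(u,(n,y)):\ u_2\le y\le u_2+2\tau(n-u_1)\},\qquad F_n(p)=V(0;n).$$
By (6.3), optimal endpoints and splitting points lie within $C\mathcal E$ of the line through $u$ with direction $v$. In particular, the limits on $y$ are inactive below, with probability tending to one.

**Lemma 6.4.** *For each fixed $k$,*
$$\max_{|y|\le a_n\log^kn}|V((0,y);n)-V(0;n)|=o_P(a_n).$$

**Proof.** Write $V(y)=V((0,y);n)$ and $\ell=\log n$. By the deletion property and Lemma 4.3 at scale $r$, moving $y$ by at most $a_n/\ell$ changes $V$ by $o_P(a_n)$, uniformly. Using a grid and stationarity, it suffices to prove
$$\mathrm E|V(d)-V(0)|\le Ca_n\ell^{-k-2}\quad\text{for integers }0\le d\le a_n\ell^k.\tag{6.4}$$

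Let $m=a_n\ell^{-k'}$, with $k'$ so large that $n\mathrm E[\xi_1^2;\xi_1\le m]\le a_n^2\ell^{-2k-4}$. Call a cell *long* if its mass exceeds $m$. Let $\mathcal G$ record the positions and contents of the long cells of both sequences. Given $\mathcal G$, the other cells are i.i.d. The Efron–Stein inequality gives
$$\mathrm E\big|V(y)-\mathrm E[V(y)\mid\mathcal G]\big|\le Ca_n\ell^{-k-2}.$$
The variable $\Psi=\mathrm E[V(0)-V(d)\mid\mathcal G]$ has mean zero. So (6.4) will follow from $\mathrm E\Psi^+\le a_nn^{-c}$.

Let $J\in\mathcal G$ be the event that the long cells of $Y$ in $[-r,2\tau n+r]$ are at distance more than $3r$ from each other and from $0$, $\tau n$ and $2\tau n$. Their mean number is at most a power of $\ell$, so $\mathrm P(J^c)\le n^{-c}$. By Lemma 4.1(a) and Hölder's inequality, $J^c$ contributes at most $a_nn^{-c}$ to $\mathrm E\Psi^+$.

On $J$, move each of these long cells in front of the $d$ cells that precede it. Let $\widehat V$ be the new value of $V(0)$. Given $\mathcal G$, the relevant part of the new sequence has the law of $Y$ shifted by $d$. Hence, on $J$,
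$$\mathrm E[\widehat V\mid\mathcal G]=\mathrm E[V(d)\mid\mathcal G].$$

We always have $V(0)-\widehat V\le\Lambda_m+2m$. The $L^q$ norm of this bound is at most $a_n$ times a power of $\ell$. Since $\mathrm P(\mathcal E>r/\ell)\le n^{-c}$, we may therefore also assume $\mathcal E\le r/\ell$.

Split an optimal alignment for $V(0)$ at heights $j-d-1$ and $j$, for each long cell $j\in[0,\tau n]$ of $Y$. It does not reach the other rearranged cells. The rectangle between the two heights lies in the box of side $Cr$ centered at $(j/\tau,j)$. Let $\mathcal E_j$ be the error of that box with cell $j$ emptied. It is independent of cell $j$.

By Lemma 3.1, moving the cell changes the score of this rectangle by at most $8\mathcal E_j$. The other rectangles are unchanged. The mean total loss is thus at most
$$Cn\,\mathrm P(\xi_1>m)\,a_r\log r\le a_nn^{-c}.$$
This proves (6.4). ∎

**Lemma 6.5.** *For $p_-<p<p_+$,*
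$$F_n(p)=h(\lambda^p_2)\Sigma_n+h(\lambda_1^p)\Sigma'_n+o_P(a_n).$$

**Proof.** We again use Lemma 4.2. Exclude the cells within $n/\log n$ of either end of $[0,n]$ in $X$, or of $[0,\tau n]$ in $Y$.

*Cells of $X$.* Put a cell of mass $b=O(a_n)$ at position $i$, allowing $b=0$. Split at abscissas $i-1$ and $i$. With probability tending to one, both optimal heights are within $D$ of $\tau i$.

Within $2D$ of $\tau i$, the discrepancy of $Y$ is $o_P(a_n)$. On the same range, Lemma 6.4 with $n-i$ in place of $n$ shows that $V((i,\cdot);n)$ is constant up to $o_P(a_n)$. So (3.2) and (3.3) give
$$F_n^b(p)=\max_{|y-\tau i|\le D}T(0,(i-1,y))+b\,h(p)+V((i,\lfloor\tau i\rfloor);n)+o_P(a_n).\tag{6.5}$$
The first and third terms do not depend on the cell. Its effect is therefore $b\,h(\lambda_2^p)+o_P(a_n)$.

*Cells of $Y$.* Those beyond $\tau n+n/\log n$ have no effect, with probability tending to one. For the others, let $F_n^*$ be the maximum of $T(0,(x,\tau n))$ over $0\le x\le2n$. Slide the optimal endpoints along $v$. By Lemma 6.1(b) and the remark after it, $F_n^*=F_n(p)+o_P(a_n)$, both with the cell empty and with it filled. The previous argument with $X$ and $Y$ exchanged gives the effect $b\,h(\lambda_1^p)+o_P(a_n)$.

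Lemma 4.2 now proves the claim up to the constant $\mathrm EF_n(p)$.

*The constant.* We may assume that $n$ is an integer. The argument for (6.5), with a single split, gives
$$F_{2n}(p)=F_n(p)+V((n,\lfloor\tau n\rfloor);2n)+o_P(a_n).$$
Lemma 4.1(a) allows us to take expectations, so $\mathrm EF_{2n}(p)=2\mathrm EF_n(p)+o(a_n)$. Also $\mathrm EF_N(p)/N\to0$ by Lemma 4.3. Summing over $N=2^jn$ gives $\mathrm EF_n(p)=o(a_n)$. ∎

**Proof of Theorem 2.4 at a corner.** The function $F_n(p)$ is convex in $p$. By Lemma 6.5, any fixed second difference of $F_n/a_n$ converges in law to $cS_1+c'S'_\tau$. Here $c$ and $c'$ are the corresponding second differences of $h(\lambda^p_2)$ and $h(\lambda_1^p)$. The limit is nonnegative and has mean zero, so $c=c'=0$. Thus both functions are affine on $[p_-,p_+]$, and we can write
$$h(\lambda_2^p)\Sigma_n+h(\lambda_1^p)\Sigma'_n=U_n-pU_n',\qquad U_n,U_n'=O_P(a_n).$$

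Let $k(y)=L(0,(n,\tau n+y))-ng(v)$. Then
$$F_n(p)=\max_{|y|\le\tau n}[k(y)-py].$$
Let $y_0$ be a maximizer for some interior $p_0$, so that $F_n(p)\ge F_n(p_0)-(p-p_0)y_0$. Apply Lemma 6.5 at $p_0$ and at one value of $p$ on each side of it. This gives
$$y_0=U'_n+o_P(a_n),\qquad k(y_0)=U_n+o_P(a_n).$$
It follows that, for $y=O_P(a_n)$,
$$k(y)=\min_{p_-\le p\le p_+}\,[U_n+p(y-U'_n)]+o_P(a_n).$$
The lower bound is Lemma 6.1(a), applied from $y_0$. The upper bound follows from $k(y)\le F_n(p)+py$, with $p$ arbitrarily close to $p_-$ or $p_+$.

For general $z$, Lemma 6.1(b) gives
$$L(0,nv+z)=(n+z_1)g(v)+k(z_2-\tau z_1)+o_P(a_n).$$
Since $\lambda^p\cdot z=z_1g(v)+p(z_2-\tau z_1)$, this is the formula of Theorem 2.4. ∎

## References

1. K. S. Alexander, The rate of convergence of the mean length of the longest common subsequence, *Ann. Appl. Probab.* 4 (1994).
2. S. Amsalu, C. Houdré and H. Matzinger, Sparse long blocks and the micro-structure of the longest common subsequences, arXiv:1204.1005.
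3. S. Amsalu, C. Houdré and H. Matzinger, Sparse long blocks and the variance of the longest common subsequences in random words, arXiv:1204.1009.
4. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
5. J.-C. Breton and C. Houdré, On the limiting law of the length of the longest common and increasing subsequences in random words, arXiv:1505.06164.
6. V. Chvátal and D. Sankoff, Longest common subsequences of two random sequences, *J. Appl. Probab.* 12 (1975).
7. J. T. Duan, H. Matzinger and I. Popescu, Non-normal limiting distribution for optimal alignment scores of strings in binary alphabets, arXiv:1703.05788.
8. D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3 (1975).
9. B. Hambly and J. B. Martin, Heavy tails in last-passage percolation, arXiv:math/0604189.
10. C. Houdré and Ü. Işlak, A central limit theorem for the length of the longest common subsequences in random words, arXiv:1408.1559.
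11. C. Houdré and H. Matzinger, Closeness to the diagonal for longest common subsequences in random words, arXiv:0911.2031.
12. C. Janjigian, F. Rassoul-Agha and T. Seppäläinen, Differentiability of the shape function in the planar corner growth model, arXiv:2611.33433.
13. J. Lember and H. Matzinger, Standard deviation of the longest common subsequence, *Ann. Probab.* 37 (2009).
14. J. Lember, H. Matzinger and F. Torres, General approach to the fluctuations problem in random sequence comparison, arXiv:1211.5072.
15. H. Matzinger and F. Torres, Fluctuations of the longest common subsequence for sequences of independent blocks, arXiv:1001.1273.
16. H. Matzinger and F. Torres, Random modification effect in the size of the fluctuation of the LCS of two sequences of i.i.d. blocks, arXiv:1011.2679.
17. OpenAI, Strict convexity and differentiability of the planar exponential first-passage limit shape, preprint, 2026, github.com/openai/math.
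18. J. M. Steele, An Efron–Stein inequality for nonsymmetric statistics, *Ann. Statist.* 14 (1986).
19. M. S. Waterman, Estimating statistical significance of sequence alignments, *Phil. Trans. R. Soc. Lond. B* 344 (1994).
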